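# The critical tail index of Adaptive MCMC with acceptance-rate tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive scaling Metropolis algorithm steers its acceptance rate towards a prescribed value $p$. We show that for heavy tailed targets the choice of $p$ decides whether the algorithm is valid. There is a critical index $k(p)\le 2\log(1/p)$, given by a variational formula. The weak law of large numbers holds for bounded densities on $\mathbf R^d$ that decrease along rays at least at the rate $|x|^{-d-\nu}$, if $\nu>k(p)$. We assume that small moves are uniformly accepted with probability above $p$, that the gain decreases regularly, and that either the gain is $o(n^{-1/2})$ or the density satisfies a Harnack-type bound. For $p<1/2$ the index is exact: for every $\nu<k(p)$ the law fails for some such target and some slowly decreasing gain. For $\nu<k(p)-2$ there is a target on which the chain escapes to infinity with positive probability, for every gain $n^{-b}$, $0<b<1$. Whenever $p$ is below the optimal-scaling value $0.2338\ldots$, this escape occurs for some Student density truncated to a convex set.

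**Keywords and phrases:** Adaptive MCMC, acceptance rate, heavy tails, transience, entropy, Hardy inequality.

**AMS Subject classification:** 60J22, 65C05, 65C40

## 1 Introduction

A random walk Metropolis sampler with a fixed Normal proposal obeys the law of large numbers for every target density $\psi$ [14]. Its proposal scale $\theta$ affects only its speed. Adaptive MCMC (AMCMC) tunes $\theta$ during the run, most often by raising it after an acceptance and lowering it after a rejection, so that the acceptance rate approaches a benchmark $p$. The benchmark is chosen on grounds of efficiency, usually as the value $0.234$ of [12].

Basak and Biswas [4] studied this rule, which they attribute to P. Green. They derived a diffusion limit in a regime where the benchmark tends to one, and compared the adaptive and standard samplers on Cauchy and Student targets for several values of $p$. They left the long-run behaviour and the treatment of heavy tails for future work.

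For a close variant of the rule, Vihola [15] proved a strong law when $p<1/2$ and the target is sufficiently regular, with compact support or super-exponential tails. The general theory [13] has been extended to slowly mixing kernels through drift conditions that are uniform in the tuning parameter [2, 3]; see [7] for rates. Adaptive chains can also be transient, as shown in [9] for a specially designed Gibbs rule. None of these results relates the admissible values of $p$ to the tails of $\psi$.

This paper establishes such a relation. The mechanism is easiest to see in a ridge that widens as one moves outwards. (Metropolis chains on ridges, without adaptation, are analysed in [6].) At a fixed scale, moves are accepted more often where the ridge is wider. This creates an outward drift, which ceases once the ridge is much wider than the proposal. Adaptation enlarges the proposal along with the ridge, so the drift never ceases. Its strength is the elasticity of the acceptance rate with respect to $\theta$, and it competes with the tail index. We prove that the largest possible elasticity is the critical tail index. It vanishes as $p\to1$, which is consistent with the absence of such a drift from the diffusion of [4].

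The sufficiency proof uses a joint Lyapunov function for position and scale, an idea developed for controlled chains in [1]. Here the drift is negative only after averaging in time. We obtain that averaging from entropy dissipation in the manner of Miclo [11].

Section 2 introduces the algorithm and the critical index. Section 3 proves the law of large numbers above that index. Section 4 constructs targets below it on which AMCMC fails although Standard MCMC is valid. Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2 Definition of the Adaptive MCMC model and its critical index

Let $\psi$ be a probability density on $\mathbf R^d$, let $\mathcal X=\{\psi>0\}$, and put $\alpha(x,y)=\min\{1,\psi(y)/\psi(x)\}$. Fix $p\in(0,1)$. The algorithm is as follows.

1. Choose $X_1\in\mathcal X$ and $\theta_1>0$, and put $n=1$.
2. Draw an independent $Z_n\sim N(0,I_d)$ and form $Y_n=X_n+\theta_nZ_n$.
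3. With probability $\alpha(X_n,Y_n)$ put $X_{n+1}=Y_n$ and $\xi_n=1$. Otherwise put $X_{n+1}=X_n$ and $\xi_n=0$.
4. Update $S_n=\log\theta_n$ by $S_{n+1}=S_n+\gamma_n(\xi_n-p)$.
5. Increase $n$ by one and return to step 2.

The gains $\gamma_n\in(0,1]$ always satisfy

**(G)** $\gamma_n\downarrow0$, and $n^b\gamma_n$ is nondecreasing for some $b<1$.

The choice in [4] is $\gamma_n=n^{-1/2}$. Condition (G) implies
$$\sum_{j\le n}\gamma_j\le Cn\gamma_n,\qquad \frac{n\gamma_n}{\log n}\to\infty,\qquad \frac1{\gamma_{n+1}}-\frac1{\gamma_n}\to0 .$$
Standard MCMC keeps $\theta$ fixed, and its kernel is denoted by $P_\theta$. We write $E_j$ and $P_j$ for conditioning on the history up to $(X_j,\theta_j)$. The letters $c,C$ denote positive constants that may change from line to line.

**Remark 1** Normal proposals whose log-scales differ by $\Delta$ are within $C\Delta$ in total variation. Hence shifting $S_1$ by $\Delta$ changes the law of $(X_1,\dots,X_n)$ by at most $Cn\Delta$. Also, the $T$ steps after time $j$ can be coupled with Standard MCMC at scale $\theta_j$, with failure probability at most $CT^2\gamma_j$.

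With $Y=x+\theta Z$ and $\alpha=\alpha(x,Y)$, define
$$a(x,\theta)=E\alpha,\qquad \kappa(x,\theta)=-\theta\,\partial_\theta a=E[(d-|Z|^2)\alpha],\qquad v(x,\theta)=E[\alpha\operatorname{sgn}(\psi(Y)-\psi(x))].$$
These functions are bounded, and uniformly Lipschitz in $\log\theta$. Let $\phi_\theta$ be the $N(0,\theta^2I)$ density. The Dirichlet form of $P_\theta$ is
$$\mathcal E_\theta(g)=\tfrac12\int(g(x)-g(y))^2d\mu_\theta,\qquad d\mu_\theta=\min\{\psi(x),\psi(y)\}\,\phi_\theta(y-x)\,dx\,dy .$$

We use the following conditions on the target, where $\nu>0$.

**(A1)** $\psi$ is bounded, and for some $R_0>0$ the map $r\mapsto r^{d+\nu}\psi(r\omega)$ is nonincreasing on $[R_0,\infty)$ for every unit vector $\omega$.

**(A2)** $\liminf_{\theta\downarrow0}\inf_{x\in\mathcal X}a(x,\theta)>p$.

**(A3)** For some $L$, we have $\psi(y)\le L\psi(x)\max\{1,\frac{1+|x|}{1+|y|}\}^L$ for all $x\in\mathcal X$ and all $y$.

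For smooth positive densities, the monotonicity in (A1) means $-x\cdot\nabla\log\psi\ge d+\nu$ outside a ball. Condition (A2) holds for every $p$ if $\log\psi$ is uniformly continuous on $\mathbf R^d$. It holds for $p<1/2$ if $\log\psi$ is uniformly continuous on a uniformly $C^1$ support. Condition (A3) is satisfied by Student densities and survives arbitrary truncation.

For a density $f$, let $A_f(\theta)=\iint\min\{f(x),f(y)\}\phi_\theta(y-x)\,dx\,dy$ be its mean acceptance rate. By Lemma 1 below, $A_f(\sigma)=p$ for exactly one $\sigma$. Define
$$k_f=-\frac{\sigma A_f'(\sigma)}{p},\qquad k_d(p)=\sup_{f\text{ on }\mathbf R^d}k_f,\qquad k(p)=\sup_dk_d(p). \tag{2.1}$$
Finally put $k_G(p)=t\phi(t)/\Phi(-t)$, where $2\Phi(-t)=p$ and $\phi,\Phi$ are the standard Normal density and distribution function. The function $k_G$ is decreasing. It equals $2$ at $p_0=0.2338\ldots$, the optimal rate of [12].

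**LEMMA 1**

(i) *$A_f$ decreases strictly from $1$ to $0$. Moreover $k_d(p)<d$ and*
$$k_G(p)\le k(p)\le2\log(1/p).$$
*For uniform densities on balls of growing dimension, $k_f\to k_G(p)$.*

(ii) *There is $\lambda\le k_d(p)$ such that, for every density $f$ on $\mathbf R^d$ and every $\theta>0$,*
$$-\theta A_f'(\theta)\le p\,k_d(p)+\lambda(A_f(\theta)-p).$$

In particular $k(p)\sim2\log(1/p)$ as $p\to0$, and $2\le k(p_0)\le2.91$.

## 3 Main Theorem

**THEOREM 1** *Assume (G), (A1) and (A2), with $\nu>k_d(p)$. Assume also that either $n\gamma_n^2\to0$ or (A3) holds. Then, for every starting value and every bounded measurable $h$,*
$$\frac1n\sum_{j=1}^nh(X_j)\longrightarrow\int h\psi\quad\text{in probability.}$$
*The condition $\nu>k_d(p)$ holds in every dimension if $p>e^{-\nu/2}$.*

The proof uses four estimates. In this section $k=k_d(p)$ and $\beta=d+\nu$. Let $F(x)=G(|x|^2)$, where $G$ is smooth, positive and convex, is constant on $[0,R_0^2]$, and satisfies $G(t)=t$ for $t\ge4R_0^2$.

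**LEMMA 2** *Under (A1),*
$$E_jF(X_{j+1})-F(X_j)\le\theta_j^2\left[(\kappa-\nu a+\beta v)(X_j,\theta_j)+C\,P_j(|Y_j|<2R_0)^{1/2}\right].$$

**LEMMA 3** *Suppose $(X_j,S_j)$ has a bounded density $f_j$ with respect to $dm=\psi(x)\,dx\,ds$, with bounded support in $s$. Put $H_j=\int f_j\log f_j\,dm$. Then $\sup f_{j+1}\le(1+C\gamma_j)\sup f_j$, and*
$$\int\mathcal E_{e^s}\Big(\sqrt{f_j(\cdot,s)}\Big)\,ds\le H_j-H_{j+1}+C\gamma_j .$$
*The same holds for Standard MCMC, with $\gamma_j=0$ and the variable $s$ omitted.*

**LEMMA 4** *Let $Q=\kappa-pk-\lambda(a-p)+\beta v$, or let $Q=\pm v$. For each $\eta>0$ there is $K\ge1$ with the following property. Run Standard MCMC at any scale $\theta$ from any $X_0=x\in\mathcal X$, for $T\ge2$ steps, and put $D=\log(\psi(X_T)/\psi(x))$. Then*
$$E\sum_{t<T}Q(X_t,\theta)\le\eta T+K(C\log T+ED),\qquad ED\ge-C\log T .$$
*Under (A3), also $ED\le C\log T$, with $C$ depending only on $d$ and $L$.*

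**LEMMA 5** *Assume (A1) and (A2), and let $\Theta\subset(0,\infty)$ be compact. Put $V_\gamma(x)=\min\{\gamma|x|^{\nu/2},|x|^{-2}\}$. For all $\theta\in\Theta$, $\gamma\in(0,1]$ and $g\in L^2(\psi)$,*
$$\int V_\gamma g^2\psi\le C\,\mathcal E_\theta(g)+C\gamma\int g^2\psi .$$

**Proof of Theorem 1.** It suffices to treat averages over $[n,2n)$.

*Step 1: preliminary reductions.* By (A2) and $\sum\gamma_j=\infty$, a first acceptance occurs almost surely. We condition on its time and restart there, which preserves (G). So we may assume that $X_1$ has Gaussian tails and a bounded density with respect to $\psi$.

By Remark 1 we may also add to $S_1$ an independent uniform variable on $[0,n^{-2}]$. Then $H_1\le C\log n$. Since $S_j$ lies in an interval of length $O(n)$ for $j\le3n+1$, we also have $H_j\ge-C\log n$. Lemma 3 now gives
$$\sum_{j\le3n}\int\mathcal E_{e^s}\Big(\sqrt{f_j(\cdot,s)}\Big)ds\le Cn\gamma_n. \tag{3.1}$$

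Choose $\theta_*=e^{s_*}$ such that $a\ge p+c$ for $\theta\le\theta_*$. The conditional drift of $(s_*-S_j)_+^2$ is at most $-2c\gamma_j(s_*-S_j)_++\gamma_j^2$. Summing, and using (G), we get
$$\frac1N\sum_{j\le N}P(\theta_j<\theta_*/2)\to0\qquad(N\to\infty), \tag{3.2}$$
uniformly over bounded $S_1$.

Put $U=\log(\sup\psi/\psi)$. By (A1), $\int e^{cU}\psi<\infty$ for small $c$. For a given $j$, randomise $S_1$ further over an interval of length $j^{-4}$. This costs $O(j^{-3})$ in total variation, and Lemma 3 then gives $\sup f_j\le Cj^4e^{Cj\gamma_j}$. Hence, for a suitable $C_1$ and all large $j$,
$$P(U(X_j)>C_1j\gamma_j)\le j^{-2}.$$
Let $\vartheta$ be the first $j\ge j_0$ at which this event occurs. Then $P(\vartheta<\infty)\le2/j_0$. If (A3) holds, put $\vartheta=\infty$ instead.

*Step 2: a joint Lyapunov function.* Put $c_0=p(\nu-k)>0$. Apply Lemma 4 to its first choice of $Q$, with $\eta=c_0/2$, and define
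$$W_j=F(X_j)+\frac{\nu-\lambda}{2\gamma_j}\,\theta_j^2+2K\theta_j^2U(X_j).$$
Note that $\nu-\lambda>0$. If (A3) holds, omit the last term and read $D$ as $0$ throughout this step.

The middle term has drift $\theta_j^2[(\nu-\lambda)(a-p)+o(1)]$. By Lemma 2, the first two terms together have drift at most
$$\theta_j^2\left[Q(X_j,\theta_j)-c_0+CP_j(|Y_j|<2R_0)^{1/2}+o(1)\right].$$

Fix $T$ and let $j_0\le j<\vartheta$. Put $\Delta=W_{j+T}-W_j$ and $D=U(X_j)-U(X_{j+T})$. When $n\gamma_n^2\to0$, we have $D^+\le U(X_j)=o(1/\gamma_j)$. By the acceptance rule, $D^-$ is dominated by a sum of $T$ standard exponential variables. So the coupling of Remark 1 changes $E_jD$ by $o(1)$, and the expected increment of $\theta^2U$ is $\theta_j^2(-E_jD+o(1))$. Lemma 4 therefore gives
$$E_j\Delta\le\theta_j^2\Big[-\tfrac{c_0}2T+CK\log T-KE_jD+C\sum_{t<T}P_j(|Y_{j+t}|<2R_0)^{1/2}+o(1)\Big].$$
Here $E_jD\ge-C\log T$ and $E_jD^+\le E_jD+T$.

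Take $T$ large. Then take $R_1$ so large that the sum over $t$ is negligible outside $\mathcal K=\{|x|\le R_1,\ \theta\le R_1\}$. For large $j_0$ we obtain
$$E_j\Delta\le-c\theta_j^2(1+E_jD^+)+C\mathbf 1_{\mathcal K}(X_j,\theta_j),\qquad E_j\Delta^2\le C\theta_j^2W_j(1+E_jD^+). \tag{3.3}$$
The second bound uses $|X_j|^2+\theta_j^2+\theta_j^2D^+\le CW_j$.

For $t\ge-1$ and $0<\epsilon<1$ we have $(1+t)^{1+\epsilon}\le1+(1+\epsilon)t+\epsilon t^2$. Also $W_j\le C/\gamma_j$ on $\mathcal K$. So for small $\epsilon$,
$$E_jW_{j+T}^{1+\epsilon}\le W_j^{1+\epsilon}-c\theta_j^2W_j^\epsilon+C\gamma_j^{-\epsilon}.$$
Summing along residue classes modulo $T$ gives, for large $n$,
$$\sum_{j_0\le j\le3n}E[\theta_j^2W_j^\epsilon;\ j<\vartheta]\le Cn\gamma_n^{-\epsilon}. \tag{3.4}$$

*Step 3: tightness.* Estimate (3.4) confines the chain only to distances of order $\gamma_n^{-1/2}$. We now show that it rarely travels that far.

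Write $\gamma=\gamma_n$, and let $J$ be uniform on $\{n,\dots,2n-1\}$, independent of the chain. For large $M$ put
$$B=\{\theta_J\ge\theta_*/2,\ \gamma W_J\le M\},\qquad N=\lfloor M^2/\gamma\rfloor=o(n).$$
By (3.2) and (3.4), $P(B^c)\le CM^{-\epsilon}+2/j_0+o(1)$. On $B$, the scales $\theta_J,\dots,\theta_{J+N}$ lie in a compact set $\Theta$ that depends on $M$ but not on $n$.

Sum $\theta_{J+iT}^2$ over $i\ge0$ until the chain visits $\mathcal K$ or time $\vartheta$ arrives. By (3.3), on $B$ this sum has conditional expectation at most $CM/\gamma$. By (3.2), with probability $1-o(1)$ at least half of the scales $\theta_{J+iT}$, $iT\le N$, are at least $\theta_*/2$. Markov's inequality gives
$$P(B,\ \vartheta=\infty,\ \text{no visit to }\mathcal K\text{ in }[J,J+N])\le C/M+o(1). \tag{3.5}$$

Lemma 5 and (3.1) give
$$\sum_{j\le3n}E[V_\gamma(X_j);\ \theta_j\in\Theta]\le C_\Theta\, n\gamma. \tag{3.6}$$
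Put $\ell_0=\gamma^{-1/(2+\nu/2)}$ and $\ell_1=(\ell_0\gamma^{-1/2})^{1/2}$. Then $V_\gamma(x)=|x|^{-2}$ for $|x|\ge\ell_0$, and $\gamma\ell_1^2\to0$. The interval $[2\ell_0,\ell_1]$ contains at least $c\log(1/\gamma)$ powers of two.

For each such power $\ell$, consider $\chi(F(X_j)/\ell^2)$. Here $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty)$. For $\theta_j\in\Theta$, Lemma 2 and Taylor's formula bound its drift by
$$C_\Theta V_\gamma(X_j)\mathbf 1\{\ell/2\le|X_j|\le4\ell\}+C_\Theta e^{-c\ell^2}.$$
Sum this bound from the first visit to $\mathcal K$ in $[J,J+N]$ up to time $J+N$, and then average over $\ell$. The annuli have bounded overlap, so (3.6) yields
$$P(B,\ \text{a visit to }\mathcal K\text{ in }[J,J+N],\ |X_{J+N}|>2\ell_1)\le\frac{C_\Theta N\gamma}{\log(1/\gamma)}+o(1)\to0 .$$
The laws of $J$ and $J+N$ differ by $o(1)$. With (3.5), this gives
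$$P(|X_J|>2\ell_1\text{ or }\theta_J\notin\Theta)\le CM^{-\epsilon}+4/j_0+o(1).$$
By (3.6) again,
$$P(r<|X_J|\le2\ell_1,\ \theta_J\in\Theta)\le C_\Theta(r^{-\nu/2}+\gamma\ell_1^2).$$
Since $j_0$, $M$ and $r$ can be taken large in turn, $(X_J,S_J)$ is tight.

On $\{|x|,|y|\le r\}$ we have $d\mu_\theta\ge c\,\psi(x)\psi(y)\,dx\,dy$ for $\theta\in\Theta$. So, for large $r$,
$$\int_{|x|\le r,\,U>u}g^2\psi\le C\Big(\int_{U>u}\psi\Big)\int g^2\psi+C\mathcal E_\theta(g).$$
By (3.1), $U(X_J)$ is therefore tight as well.

*Step 4: conclusion.* Assume $\int h\psi=0$. Start Standard MCMC at a point with $U(x)\le u$ and at a scale $\theta\in\Theta$. Since $\mu_\theta\ge(\theta'/\theta)^d\mu_{\theta'}$ for $\theta'\le\theta$, and likewise for $a$, condition (A2) gives $a(x,\theta)\ge c$. The first accepted point has density at most $C$ with respect to $\psi$.

The operator $P_\theta$ is positive semidefinite (Section 6.1). By the spectral theorem, the stationary variance of an average of $T$ successive values of $h$ is at most
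$$3\langle h,(I+T(I-P_\theta))^{-1}h\rangle\le3\langle h,(I+cT(I-P_{\min\Theta}))^{-1}h\rangle .$$
This tends to $0$ as $T\to\infty$, because $\mathc E_\theta$ vanishes only on constants. So the average tends to zero in $L^1$, uniformly over the stated starting values.

By tightness and Remark 1,
$$\lim_{T\to\infty}\limsup_{n\to\infty}E\Big|\frac1T\sum_{t<T}h(X_{J+t})\Big|=0 .$$
Averaging over $J$ proves the theorem. ∎

**Remark 2** For gains $n^{-b}$ with $1/2<b<1$, only (A1) and (A2) are needed, and at $p=0.234$ every $\nu\ge3$ is covered in every dimension. Since $k_1(p)<1$, the theorem also covers the one-dimensional Cauchy and $t(2)$ targets of [4], with gain $n^{-1/2}$ and any $p$.

## 4 Comparison between Adaptive and Non-Adaptive MCMC below the critical index

Standard MCMC obeys the strong law for every target in this section, at every scale [14]. Write $x=(x_1,x')\in\mathbf R\times\mathbf R^{d-1}$.

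**THEOREM 2** *Let $d\ge2$, $p<1/2$ and $\nu>0$.*

(a) *If $\nu<k_{d-1}(p)-2$, there is a density satisfying (A1)–(A3) for which*
$$P(|X_n|\to\infty)>0$$
*for every gain $\gamma_n=n^{-b}$, $0<b<1$, and every starting value. If $\nu<k_G(p)-2$, $d$ is large and $\delta>0$ is small, the same conclusion holds for the truncated Student density*
$$\psi(x)\propto(1+|x|^2)^{-(d+\nu)/2}\,\mathbf 1\{x_1>0,\ |x'|\le x_1^{1-\delta}\}. \tag{4.1}$$

(b) *If $\nu<k_{d-1}(p)$, there are a density satisfying (A1)–(A3), a gain satisfying (G), and times $N_i\to\infty$ such that*
$$\limsup_{i\to\infty}\frac1{N_i}\sum_{j\le N_i}P(|X_j|\le r)\le1-p$$
*for every $r$ and every starting value.*

Theorems 1 and 2(b) identify the threshold.

**COROLLARY** *Let $p<1/2$. Consider the assertion that the weak law holds for bounded functions, in all dimensions, for all targets satisfying (A1)–(A3) and all gains satisfying (G). It is true if $\nu>k(p)$ and false if $0<\nu<k(p)$.*

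**Remark 3** The support in (4.1) is convex. For every $p<p_0$, part (a) applies to (4.1) with some $\nu>0$. Since $k_G(1/8)>3$, it applies to a truncated Cauchy density whenever $p\le1/8$.

### 4.1 The chain on a widening ridge

The quantity $k_f$ is invariant under dilation of $f$ and continuous in $f\in L^1$. So we can choose $f$ supported on the closed unit ball of $\mathbf R^{d-1}$, smooth and positive there, with $k_f$ as close to $k_{d-1}(p)$ as required. Let $A_f(\sigma)=p$. Choose $\beta$ slightly larger than $d+\nu$, and choose $q$ with
$$q>2+\beta-d-k_f. \tag{4.2}$$
We take $q<0$ for part (a) and $0<q<2$ for part (b). For (4.1) we take $f$ uniform and $\beta=d+\nu$, as Lemma 1 permits.

Let $w(t)=t^{1-\delta}$ on $(0,1]$, and let $tw'(t)/w(t)$ be a Lipschitz function of $\log t$ with values in $[1-\delta,1]$. Put
$$\psi_w(x)=(1+|x|^2)^{-\beta/2}f\Big(\frac{x'}{\max\{1,w(x_1)\}}\Big)\mathbf 1\{x_1>0,\ |x'|\le w(x_1)\}.$$
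The support is star-shaped and uniformly $C^1$, and $\log\psi_w$ is Lipschitz on it. Thus (A2) holds. So does (A3), with a constant independent of $w$. Since $x\cdot\nabla\log\psi_w=-\beta+O(\delta)+o(1)$ at infinity, (A1) holds when $\beta>d+\nu$ and $\delta$ is small.

Define the aperture, the tuning error and a good event by
$$\rho_j=\frac{w(|X_j|)}{|X_j|},\qquad\zeta_j=\log\frac{\theta_j}{\sigma w(|X_j|)},\qquad\mathcal G_j=\Big\{\max_{t<T}|Z_{j+t}|\le\rho_j^{-1/2}\Big\}.$$

**LEMMA 6** *Let $\delta$ be small in terms of $f,\beta,q$, and let $\psi$ satisfy (A3). There are $T$ and $c>0$, depending only on these parameters and $L$, with the following property. Suppose that*

- *on $\{|X_j|/2<|x|<2|X_j|\}$, $\psi$ is proportional to $\psi_w$, and $w(t)$ is a multiple of $t$ or of $t^{1-\delta}$;*
- *$|\zeta_j|\le\delta$, and $\gamma_j$, $\rho_j^2/\gamma_j$, $1/|X_j|$ and $1/j$ are all at most $c$.*

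*Then $P_j(\mathcal G_j^c)\le e^{-c/\rho_j}$, and $|\zeta_{j+T}-\zeta_j|<\delta/4$ on $\mathcal G_j$. Moreover*
$$\operatorname{sgn}(q)\big(E_j[|X_{j+T}|^q;\mathcal G_j]-|X_j|^q\big)\ge c\rho_j^2|X_j|^q. \tag{4.3}$$
*If also $|\zeta_j|\ge\delta/4$ and $0<u\le c\min\{1/\gamma_j,\gamma_j/\rho_j^2\}$, then*
$$E_j[e^{u|\zeta_{j+T}|};\mathcal G_j]\le e^{u|\zeta_j|-cu\gamma_j}. \tag{4.4}$$

**Proof of Theorem 2(a).** Take $w(t)=t^{1-\delta}$ and $\psi\propto\psi_w$. Fix $b'\in(b,1)$ and a large $n_0$.

Every finite pattern of acceptances and rejections has positive probability, and an accepted point has positive density throughout $\mathcal X$. Since $\sum_{j<n_0}\gamma_j\gg\log n_0$, with positive probability we have $\rho_{n_0}^2\le1/n_0$ and $|\zeta_{n_0}|<\delta/4$.

Start from such a state and observe the chain every $T$ steps. Kill it when a good event fails, when $|\zeta_j|>\delta$, or when $\rho_j^2>j^{-b'}$. Lemma 6 applies until then. We bound the three causes of killing.

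The failure probabilities of the good events sum to $o(1)$ as $n_0\to\infty$.

An excursion of $|\zeta|$ above $\delta/4$ that begins at time $j$ starts below $\delta/2$. Apply (4.4) with $u=cj^{\min\{b,b'-b\}}$. The excursion reaches $\delta$ before any other killing with probability at most $e^{-u\delta/2}$. These bounds also sum to $o(1)$.

For the last cause put $e_0=2\delta/|q|$, so that $\rho_j^2=(|X_j|^q)^{e_0}$. Let $y_j=E[|X_j|^q;\text{ alive at }j]$. By (4.3) and Jensen's inequality, $y_{j+T}\le y_j-cy_j^{1+e_0}$. Hence $y_j\le Cj^{-1/e_0}$. By the supermartingale maximal inequality, killing through $\rho$ during $[j,2j]$ has probability at most $Cj^{-(1-b')/e_0}$. The sum over dyadic intervals is again $o(1)$.

So the chain survives with positive probability. On that event $\rho_j\to0$ at the observation times, and the good events control the intermediate steps. Thus $|X_n|\to\infty$. ∎

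### 4.2 Exactness of the critical index

For part (b), inequality (4.3) will show that an excursion reaches distance $R$ with probability at least of order $R^{-q}$, where $q<2$. We place at that distance a region that takes time of order $R^2$ to leave. It consists of thin radial stripes, which force the scale down. Put $\tau_R(x)=\operatorname{dist}(Rx_2/x_1,\mathbf Z)$.

**LEMMA 7** *There is $M$, depending only on $f,\beta,p$, with the following property. For every small constant gain $\gamma$ there is $c_\gamma>0$ such that the following holds for all large $R$. Suppose that $\psi\propto\psi_we^{-M\tau_R}$ on $\{2R\le|x|\le50R\}$, with $w(t)=\gamma^2t$ there. Then the chain started with $9R\le|x|\le11R$ and $\theta\le c_\gamma R$ stays in $\{4R\le|x|\le25R\}$ for $c_\gamma^2R^2$ steps with probability at least $1/2$.*

**Proof of Theorem 2(b).** Fix small constants $g_i\downarrow0$. We choose radii $r_i$ and $R_i$ inductively, with $r_i\ge\max\{i,100R_{i-1}\}$ large and $R_i\gg r_i$. We arrange that $w(t)=g_i^2t$ on $[r_i/2,60R_i]$, which is possible once $r_i$ is large enough for the aperture to decrease to $g_i^2$.

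With $\chi(t)=\min\{1,t_+\}$, let
$$\psi(x)\propto\psi_w(x)\exp\Big(-M\sum_i\max\big\{\chi(|x|-R_i)\,\tau_{R_i}(x),\ \chi(|x|-50R_i)\big\}\Big).$$
Each summand is uniformly Lipschitz on $\mathcal X$, is nondecreasing along rays, and rises from $0$ to $1$ within one annulus. The annuli are geometrically spaced, so (A1)–(A3) are preserved.

Put $N_i=\lfloor c_{g_i}^2R_i^2\rfloor$. After time $N_{i-1}$, let the gain decrease proportionally to $n^{-1/2}$ until it reaches $g_i$, at a time $n_i$. Keep it equal to $g_i$ until time $N_i$. Then (G) holds, and $n_i$ is determined before $R_i$ is chosen. Constants with subscript $i$ below do not depend on $R_i$ or on later choices.

We count visits to $\mathcal K_i=\{|x|\le i,\ |S|\le i\}$ during $[n_i,N_i]$. For this purpose the gain may be regarded as equal to $g_i$ forever. From a visit, consider an attempt in three phases.

1. A prescribed pattern of at most $C_i$ acceptances and rejections leads to a state with $|X|^q\in[4(2r_i)^q,5(2r_i)^q]$ and $|\zeta|<\delta/4$. This has probability at least $c_i$.

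2. Observe the chain every $T$ steps, until $|X|\le2r_i$, $|X|\ge R_i/2$, $|\zeta|>\delta$, or a good event fails. With $u=c/g_i$, consider
$$|X_j|^q\big(1-e^{u(|\zeta_j|-\delta)}\big),$$
set to zero if a good event fails. This is a bounded submartingale. Indeed, when $|\zeta_j|\ge\delta/4$, (4.4) makes the subtracted term decrease in mean, because $|X|^q$ changes by a factor $1+O(g_i)$ on $\mathcal G_j$. When $|\zeta_j|<\delta/4$, the subtracted term is exponentially small in $1/g_i$ relative to $|X_j|^q$, and (4.3) absorbs it. The stopping time is finite because each good event fails with a fixed positive probability. By optional stopping, the chain reaches $R_i/2\le|X|\le R_i$ with $|\zeta|\le\delta$ with probability at least $(2r_i/R_i)^q$.

3. The scale is now of order $g_i^2R_i$. With probability at least $c_i$, one jump takes the chain to $9R_i\le|x|\le11R_i$, and at most $C_i$ rejections then reduce the scale below $c_{g_i}R_i$. By Lemma 7, the chain then avoids $\mathcal K_i$ for $N_i$ steps with probability at least $1/2$.

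Each attempt contains at most $C_i$ visits and succeeds with probability at least $c_iR_i^{-q}$. The expected number of visits is therefore at most $C_iR_i^q$. Since $q<2$, we can choose $R_i$ so large that
$$C_iR_i^q+n_i/g_i\le N_i/i .$$

Now fix $r$ and $\eta\in(0,p)$, and put $\pi_i=N_i^{-1}\sum_{j\le N_i}P(|X_j|\le r)$. Since $a(x,\theta)\le\theta^{-d}/\psi(x)$, condition (A3) gives an $s$ such that $a\le\eta$ whenever $|x|\le r$ and $\log\theta\ge s$. By the visit bound and (3.2), times with $S_j\le s+1$ contribute $o(1)$ to $\pi_i$.

Take a smooth $G\ge0$ with $0\le G'\le1$, with $G'=0$ below $s$ and $G'=1$ above $s+1$. Taylor's formula for $G(S_j)$ gives
$$\sum_{n_i\le j<N_i}E\big[G'(S_j)(a(X_j,\theta_j)-p)\big]\ge-\frac{EG(S_{n_i})}{g_i}-Cg_iN_i=-o(N_i).$$
Hence $(1-p)(1-\pi_i)-(p-\eta)\pi_i\ge-o(1)$. Letting $i\to\infty$ and then $\eta\downarrow0$ gives $\limsup_i\pi_i\le1-p$. ∎

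## 5 Conclusion

For targets satisfying (A1)–(A3), gains satisfying (G) and $p<1/2$, the number $k(p)$ separates the tail indices for which acceptance-rate tuning always obeys the weak law from those for which it can fail. Under the other hypotheses of Theorem 1, the rule $p>e^{-\nu/2}$ is safe in every dimension. The value $0.2338\ldots$ appears because the equation $k_G(p)=2$ has two meanings: it is the first-order condition of optimal scaling, and it marks the onset of the escape in (4.1) as $\nu\downarrow0$.

Some questions remain. We have bounded $k(p)$ but not evaluated it, and we have not treated $\nu=k(p)$. The gain in Theorem 2(b) decreases very slowly, so for a fixed gain $n^{-b}$ our results place the threshold only between $k(p)-2$ and $k(p)$. Finally, Theorem 1 is a weak law, and we have not proved an almost sure version.

## 6 Appendix

### 6.1 Proof of Lemma 1

Write $\min\{f(x),f(y)\}=\int_0^\infty\mathbf 1\{f(x)>t\}\mathbf 1\{f(y)>t\}\,dt$. Plancherel's theorem gives
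$$A_f(\theta)=\int e^{-\theta^2|\omega|^2/2}\,\pi(d\omega)$$
for an absolutely continuous probability measure $\pi$. The same decomposition shows that
$$\int g(x)g(y)\,d\mu_\theta\ge0\qquad(g\in L^2(\psi)), \tag{6.1}$$
so $P_\theta$ is positive semidefinite, as is known from [5].

Thus $A_f$ decreases strictly from $1$ to $0$ and is convex in $\theta^2$. Jensen's inequality for $t\log(1/t)$ gives $-\theta A_f'\le2A_f\log(1/A_f)$.

Next, $pk_f=dp-E[|Z|^2\alpha]$, where the expectation is at stationarity and $E\alpha=p$. If $P(|Z|^2<\epsilon)=p/2$, then $E[|Z|^2\alpha]\ge\epsilon p/2$. Hence $k_d(p)<d$.

Let $V$ be uniform on the unit ball of $\mathbf R^m$, with density $f$. Then $A_f(\theta)=P(|V_1|>\theta|Z|/2)$, so $A_f(2t/m)\to2\Phi(-t)$ as $m\to\infty$. By convexity in $t^2$, the derivatives converge locally uniformly. Hence $k_f\to k_G(p)$, which completes (i).

For (ii), take two densities on $\mathbf R^d$, rescaled so that the scales of interest both equal $1$. Mix them and translate one to infinity. The acceptance function of the mixture, and its derivative, converge locally uniformly to the corresponding convex combinations. It follows that $t\mapsto tk_d(t)$ is concave on $(0,1)$. Let $\lambda$ be the slope of a supporting line at $p$. The function is nonnegative, so letting $t\downarrow0$ gives $\lambda\le k_d(p)$. ∎

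### 6.2 Proof of Lemma 2

Put $H(y)=G'(|y|^2)$. By convexity,
$$F(Y)-F(x)\le H(Y)(|Y|^2-|x|^2)=H(Y)(2\theta\,Y\cdot Z-\theta^2|Z|^2).$$
On a ray, with $r\ge R_0$, condition (A1) shows that $\alpha(r)=\alpha(x,r\omega)$ is nonincreasing. As Stieltjes measures, $-d\alpha\ge\beta\alpha\mathbf 1\{\alpha<1\}\,dr/r$. Integrate this by parts against $r^dH(r\omega)\phi_\theta(r\omega-x)$, and then integrate over $\omega$. We get
$$E[\alpha H\,Y\cdot Z/\theta]\le E\big[\alpha\,(dH+Y\cdot\nabla H-\beta H\mathbf 1\{\alpha<1\})\big].$$
So the drift of $F$ is at most
$$\theta^2E\Big[\alpha\big(H(2d-|Z|^2-2\beta\mathbf 1\{\alpha<1\})+2Y\cdot\nabla H\big)\Big].$$
By Cauchy–Schwarz, replacing $H$ by $1$ costs at most $C\theta^2P(|Y|<2R_0)^{1/2}$.

By (A1), the event $\psi(Y)=\psi(x)$ has probability zero on $\{|Y|>R_0\}$. Hence $2E[\alpha;\alpha<1]=a-v$, up to an error of at most $P(|Y|\le R_0)$. Finally, $da+\kappa-\beta(a-v)=\kappa-\nu a+\beta v$. ∎

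### 6.3 Proof of Lemma 3

Put $s_1=s-\gamma_j(1-p)$ and $s_2=s+\gamma_jp$. Reversibility at each fixed scale gives $f_{j+1}=\mathcal Tf_j$, where
$$\mathcal Tf(y,s)=\int\alpha(y,x)\phi_{e^{s_1}}(x-y)f(x,s_1)\,dx+(1-a(y,e^{s_2}))f(y,s_2).$$
The operator $\mathcal T$ preserves integrals against $m$. Since $\kappa$ is bounded, $0<\mathcal T1\le1+C\gamma_j$. This proves the bound on the supremum.

For any probability measure, $E[f\log f]-Ef\log Ef\ge\operatorname{Var}\sqrt f$ [8]. Apply this to the normalised kernel $\mathcal T/\mathcal T1$ at $(y,s)$, multiply by $\mathcal T1$, and keep only the accepted moves on the right. With $h=\mathcal T\sqrt{f_j}/\mathcal T1$, integration gives
$$H_j-H_{j+1}+C\gamma_j\ge\int ds\int\Big(\sqrt{f_j(x,s_1)}-h(y,s)\Big)^2d\mu_{e^{s_1}}(x,y).$$
Applying (6.1) to $g-h$ shows that $\int(g(x)-h(y))^2d\mu_\theta\ge\mathcal E_\theta(g)+\mathcal E_\theta(h)$. The entropy inequality follows. The argument for Standard MCMC is identical. ∎

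### 6.4 Proof of Lemma 4

Let $\int g^2\psi=1$ and put $f=g^2\psi$. Then
$$\big|\min\{f(x),f(y)\}-g(x)^2\min\{\psi(x),\psi(y)\}\big|\le|g(x)^2-g(y)^2|\min\{\psi(x),\psi(y)\}.$$
Together with the antisymmetry of the sign in $v$, this bounds each of
$$\Big|A_f(\theta)-\int ag^2\psi\Big|,\qquad\Big|\theta A_f'(\theta)+\int\kappa g^2\psi\Big|,\qquad\Big|\int vg^2\psi\Big|$$
by $C\int|g(x)^2-g(y)^2|(1+|x-y|^2/\theta^2)\,d\mu_\theta$. By Cauchy–Schwarz, this is at most $C\mathcal E_\theta(g)^{1/2}$. Lemma 1(ii), applied to $f$, gives
$$\int(Q-\eta)g^2\psi\le K\mathcal E_\theta(g). \tag{6.2}$$

Since $\kappa\le da$ and $\lambda\le k$, we have $Q\le Ca$ pointwise. The steps before the first acceptance therefore contribute at most $C$ in expectation.

Condition on the first acceptance occurring at a given time $i\le T$, and write $a=a(x,\theta)$. The density of $X_i$ with respect to $\psi$ is at most $\theta^{-d}/(a\psi(x))$, which bounds its relative entropy from above. To bound that of $X_T$ from below, compare its law with the probability density $c(T\theta)^{-d}e^{-|y-x|/(T\theta)}$. The entropy lost between times $i$ and $T$ is then at most
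$$\log(1/a)+d\log T+C+E\Big[D+\frac{|X_T-x|}{T\theta}\,\Big|\,i\Big].$$
By Lemma 3 this loss is nonnegative. By Lemma 3 and (6.2), $K$ times the loss bounds the conditional expectation of $\sum_{i\le t<T}(Q(X_t,\theta)-\eta)$.

Now sum over $i\le T$, whose total probability is at most $\min\{1,Ta\}$. We have $\min\{1,Ta\}\log(1/a)\le1+\log T$ and $|X_T-x|\le\theta\sum_t|Z_t|$, and $D=0$ if there is no acceptance. This gives the first two claims.

Under (A3),
$$D\le C+C\log\Big(1+\sum_{t<T}|Z_t|\Big)+C\log\Big(1+\frac{\theta}{\min_{t<T}|Y_t|}\Big).$$
Since $P(\min_t|Y_t|<\epsilon\theta)\le T\epsilon$, we get $ED\le C\log T$. ∎

### 6.5 Proof of Lemma 5

Let $B_i=\{2^i\le|x|<2^{i+1}\}$ and $m_i=\int_{B_i}g^2\psi$. Consider $i\ge i_0\ge1$, where $2^{i_0-2}\ge R_0$. Let $\mathcal E^i$ be the part of $\mathcal E_\theta(g)$ coming from pairs with an endpoint in $B_{i-2}\cup B_{i-1}\cup B_i$.

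Put $N=2^{i+1}$ and $t=2^{-1/N}$, so that $|x-tx|\le1$ on $B_{i-1}\cup B_i$. By (A2), $a\ge c$ for $\theta\in\Theta$. So accepted moves $x\to y$ with $|y-x|\le C$ have probability at least $c/2$. For such $y$ we have $\phi_\theta(y-x)\le C\phi_\theta(y-tx)$, and (A1) gives $\psi(tx)\ge\psi(x)$. Comparing $g(x)$ with $g(tx)$ through $g(y)$ gives
$$\int_{B_{i-1}\cup B_i}(g(x)-g(tx))^2\psi(x)\,dx\le C\mathcal E^i .$$
Apply this along $x,tx,\dots,t^Nx=x/2$. By (A1) and Cauchy–Schwarz,
$$\int_{B_i}(g(x)-g(x/2))^2\psi\le C4^i\mathcal E^i,\qquad\int_{B_i}g(x/2)^2\psi\le2^{-\nu}m_{i-1}.$$
Hence $m_i\le2^{-3\nu/4}m_{i-1}+C4^i\mathcal E^i$.

The weights $b_i=\min\{\gamma2^{i\nu/2},4^{-i}\}$ satisfy $b_i\le2^{\nu/2}b_{i-1}$. Multiplying by $b_i$ and summing gives
$$(1-2^{-\nu/4})\sum_{i\ge i_0}b_im_i\le C\mathcal E_\theta(g)+C\gamma m_{i_0-1}.$$
On the remaining ball $V_\gamma\le C\gamma$. ∎

### 6.6 Proof of Lemma 6

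Let $x$ be the current point. Let $H(y)$ be the divided difference $(|y|^q-|x|^q)/(|y|^2-|x|^2)$, multiplied by a smooth cutoff in $|y|/|x|$. The cutoff equals one on $[4/5,5/4]$ and vanishes outside $[2/3,3/2]$. Apply the divergence theorem on $\mathcal X$ to the field $yH\alpha\phi_\theta(y-x)$. With $\mathbf n$ the outer normal, this gives
$$\begin{aligned}E[\alpha H(|Y|^2-|x|^2)]={}&\theta^2E\Big[\alpha\Big(H\big(2d-|Z|^2+2\,\mathbf 1\{\alpha<1\}\,Y\cdot\nabla\log\psi(Y)\big)+2Y\cdot\nabla H\Big)\Big]\\&-2\theta^2\int_{\partial\mathcal X}\alpha H\phi_\theta(y-x)\,y\cdot\mathbf n\,dS(y).\end{aligned}\tag{6.3}$$

Below, $o(1)$ refers to the four small quantities in the lemma tending to zero, with $T$ fixed. Since $\theta/|x|$ is of order $\rho_j$, the cutoff and the restriction to $\mathcal G_j$ cause relative errors $O(e^{-c/\rho_j})$. On $\mathcal G_j$,
$$H=\tfrac q2|x|^{q-2}(1+o(1)),\qquad2Y\cdot\nabla H=(q-2+o(1))H,\qquad Y\cdot\nabla\log\psi=-\beta+O(\delta)+o(1).$$
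On the boundary $0\le y\cdot\mathbf n\le\delta w(y_1)\le C\delta\theta$, and the surface integral of $\phi_\theta$ is $O(1/\theta)$. So the one-step drift of $|x|^q$ is
$$\tfrac q2|x|^{q-2}\theta^2\big[(q-2-\beta+d)a+\kappa+\beta v+O(\delta)+o(1)\big]. \tag{6.4}$$

Over $T$ steps, the transverse position $x'/w(x_1)$ is within $o(1)$ in total variation of Standard MCMC for $f$ at scale $\sigma e^{\zeta_j}$. The functions $a$ and $\kappa$ converge uniformly to those of that chain. Since $f$ is bounded above and below on a ball, that chain satisfies a Doeblin condition, uniformly in $|\zeta_j|\le1$. It is therefore uniformly geometrically ergodic [10].

Consequently the expected block averages of $a$ and $\kappa$ are
$$A_f(\sigma e^{\zeta_j})+O(1/T)+o(1)\qquad\text{and}\qquad pk_f+O(\delta+1/T)+o(1).$$
By Lemma 4, (A3) and Remark 1, the expected block average of $v$ is arbitrarily small for large $T$. The bracket in (6.4) thus averages to nearly $p(q-2-\beta+d+k_f)$, which is positive by (4.2). Choosing first $\delta$ and then $T$ proves (4.3).

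Suppose now that $\delta/4\le|\zeta_j|\le\delta$. Since $A_f$ is strictly decreasing, for large $T$ the block increment of $S$ has mean at least $c\gamma_j$ in the direction opposite to $\zeta_j$. On $\mathcal G_j$, the increment of $\log w(|X|)$ is bounded by $C\rho_j\sum_t|Z_{j+t}|$. By (6.4) and Taylor's formula, its mean is $O(\rho_j^2)=o(\gamma_j)$.

In particular $|\zeta_{j+T}-\zeta_j|\le C(\gamma_j+\rho_j^{1/2})<\delta/4$ on $\mathcal G_j$, whatever the value of $\zeta_j$. So the increment of $|\zeta|$, taken as zero off $\mathcal G_j$, has mean at most $-c\gamma_j$ and is sub-Gaussian with scale $C(\gamma_j+\rho_j)$. Its exponential moment of order $u$ is at most $\exp(-cu\gamma_j+Cu^2(\gamma_j^2+\rho_j^2))$. This gives (4.4). ∎

### 6.7 Proof of Lemma 7

Write $\rho=\gamma^2$ and $\tau=\tau_R$. Stop the chain when it leaves $\{4R\le|x|\le25R,\ \theta\le\rho R\}$. Before then, a proposal falls outside $\{|x|/2\le|y|\le2|x|\}$ with probability at most $e^{-c/\rho^2}$. This is below $M^{-2}$ when $\gamma$ is small. Inside that annulus and the cone, $\alpha(x,y)$ is comparable to $e^{-M(\tau(y)-\tau(x))_+}$, with constants independent of $M$, $\gamma$ and $R$.

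Suppose $\theta$ exceeds a large constant $\bar\theta$. The stripes have period at most $50$ in the second coordinate. So, on the annulus, $\tau(Y)$ has density at most $C$. The cone contains a ball of radius $c\theta$ within distance $\theta$ of $x$, and this ball spans many periods. So, on the cone, $\tau(Y)$ also has density at least $c$ on $[0,1/2]$. It follows that
$$a\le C(\tau+M^{-1}),\qquad E\,\Delta\tau\le-c\tau^2+CM^{-2},$$
where $\Delta\tau$ is the one-step increment. Choosing first $K$ and then $M$ large gives $a+KE\,\Delta\tau\le p/4$.

For small $\gamma$, the function $\theta^2(1/(2\gamma)+K\tau)$ therefore has drift at most $-p\theta^2/2+C$. The constant $C$ accounts for the scales $\theta\le\bar\theta$.

Put $c_\gamma=\epsilon\rho$, and let $t$ be the smaller of the stopping time and $\lceil c_\gamma^2R^2\rceil$. Optional stopping gives
$$\frac{E\theta_t^2}{\gamma}+E\sum_{j<t}\theta_j^2\le\frac{C\epsilon^2\rho^2R^2}{\gamma}.$$
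Thus $P(\theta_t>\rho R)\le C\epsilon^2$ and $E\sum_{j<t}\theta_j^2\le C\epsilon^2R^2$.

On the cone $y\cdot\mathbf n=0$, and $y\cdot\nabla\log\psi$ is bounded because the stripes are constant along rays. By (6.3) with $q=2$, the increments of $|X|^2$ have conditional mean $O(\theta^2)$. Their conditional variance is $O(\theta^2R^2)$. The inequalities of Markov and Doob now show that $|X|$ leaves $[4R,25R]$ by time $t$ with probability at most $C\epsilon^2$. Taking $\epsilon$ small proves the lemma. ∎
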